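# Approximate Monotone Comparative Statics

Claude

*Autonomous unpublished manuscript*

We give a quantitative form of the Milgrom–Shannon Monotonicity Theorem that applies to every real-valued objective on a lattice. A four-point quantity $\Delta$ measures the failure of complementarity. Along increasing sequences of $N\ge2$ problems, the worst-case payoff loss from requiring monotone choices lies between $\Delta$ and $4\Delta\lceil\log_2N\rceil$, whatever the size or dimension of the lattice. The logarithm cannot be removed. For a larger measure, which vanishes exactly under the Milgrom–Shannon conditions, the best possible factor is exactly $\lfloor\log_2N\rfloor$, provided that maxima subject to upper and lower bounds are attained. We also treat finite parameter grids, Lipschitz dependence on a scalar parameter, and finite games.

KEYWORDS: Comparative statics, quasisupermodularity, single crossing, monotone selection, approximate optimization.

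## 1. INTRODUCTION

Complementarity is often a good description of an economic problem without being an exact one. Consider a firm that rents complementary technologies. If every rental price falls over time, the firm has an optimal plan in which it never abandons a technology. If a few prices occasionally rise a little, it may have no such plan. One would still like to know whether a firm that never abandons a technology can do nearly as well, at every date, as a firm that is free to do so.

The Monotonicity Theorem of Milgrom and Shannon (1994, Theorem 4) does not answer this question. It shows that maximizers increase with the parameter and the constraint set exactly when the objective is quasisupermodular and has the single crossing property, and it makes no distinction between small and large violations. Later work has adapted the conditions to other constraint sets (Quah (2007), Quah and Strulovici (2009)), weaker conclusions (Shannon (1995), Kukushkin (2013)), comparisons of two objectives (Amir and Rietzke (2025)), and choice sets that are not lattices (Che, Kim, and Kojima (2026)). These theorems also require their conditions to hold exactly.

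Two natural responses fall short. Correcting nonmonotone choices one date at a time lets the errors accumulate over the dates. Replacing the objective by a nearby one that satisfies the conditions presupposes that there is one, and we show that an objective whose violations are all of size at most one can be arbitrarily far from every such function.

This paper bounds the cost of monotonicity directly. We attach two numbers to an arbitrary objective on a lattice, a *weak defect* $\Delta$ and a *strong defect* $\delta\ge\Delta$. The strong defect equals the largest payoff error in the conclusion of the Monotonicity Theorem, and that theorem is the case $\delta=0$. Our main result uses only the weak defect. Along any increasing sequence of $N$ problems, any choices can be replaced by nondecreasing ones at a loss of at most $4\Delta\lceil\log_2N\rceil$ in each problem. No continuity, completeness, or distributivity is needed. For every objective, a loss approaching $\Delta$ is unavoidable in some pair of problems, and for some linear objectives a loss of $\Delta\lfloor\log_2N\rfloor$ is unavoidable.

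Section 2 defines the defects and proves the main theorem. Section 3 gives bounds for parameters that are only partially ordered, and Section 4 shows how far the bounds are sharp. Section 5 applies them to irreversible choices, continuous parameters, and games. Section 6 records open questions. The Appendix extends some results on the strong defect to the pseudo lattices of Che, Kim, and Kojima.

## 2. THE THEORY OF APPROXIMATE MONOTONICITY

Let $X$ be a lattice, $T$ a partially ordered set, and $f:X\times T\to\mathbb R$. For $S,S'\subset X$, write $S\le_sS'$ if $x\wedge y\in S$ and $x\vee y\in S'$ for all $x\in S$ and $y\in S'$. This is the strong set order.

A *problem* is a pair $(t,S)$ with $t\in T$ and $\varnothing\ne S\subset X$. A family of problems $(t_p,S_p)$, indexed by a partially ordered set $P$, is *increasing* if $p<q$ implies $t_p\le t_q$ and $S_p\le_sS_q$. When $P=\{1,\dots,N\}$ we call the family a sequence. We write $f_p$ for $f(\cdot,t_p)$.

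A *plan* assigns a point $x_p\in S_p$ to each $p$. It is *monotone* if $p<q$ implies $x_p\le x_q$. Its *regret* at $p$ is $\sup_{S_p}f_p-f_p(x_p)$. Replacing it by a plan $(x'_p)$ *costs at most $L$* if $f_p(x'_p)\ge f_p(x_p)-L$ for every $p$. Let $\Lambda_N$ be the infimum of the numbers $L\ge0$ such that every plan, for every increasing sequence of $N$ problems, can be replaced by a monotone plan at cost at most $L$.

Given $x,y\in X$ and $t\le t'$, put

$$a=f(x,t)-f(x\wedge y,t),\qquad b=f(y,t')-f(x\vee y,t').\tag{1}$$

If $x$ is chosen at $t$ and $y$ at $t'$, the two choices can be put in order by lowering the first, at cost $a$, or by raising the second, at cost $b$. The *weak defect* and the *strong defect* of $f$ are

$$\Delta=\sup\min\{a,b\},\qquad \delta=\sup\{\max\{a,b\}:a\ge0,\ b\ge0\},$$

where the suprema run over all $x,y$ and $t\le t'$. Taking $x=y$ gives $a=b=0$, so $0\le\Delta\le\delta\le\infty$. Whenever a defect appears in an upper bound, we take it to be finite.

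The weak defect can be much the smaller. If there are two actions and two parameter values, and the gain from the higher action falls from $0.01$ to $-100$, then $\Delta=0.01$ and $\delta=100$. The weak defect is also continuous in the objective: changing $f$ by at most $\eta$ everywhere changes $\Delta$ by at most $2\eta$.

For two problems, each defect has an exact interpretation. The necessity arguments use the two-point constraint sets of Milgrom and Shannon.

**THEOREM 1:** *Let $X$ be a lattice, $T$ a partially ordered set, and $f:X\times T\to\mathbb R$.*

*(i) $\Lambda_2=\Delta$, and $\Lambda_N\ge\Delta$ for all $N\ge2$.*

*(ii) For $\varepsilon\ge0$, we have $\delta\le\varepsilon$ if and only if the following holds. Whenever $t\le t'$, $S\le_sS'$, $x$ is optimal in $(t,S)$, and $y$ is optimal in $(t',S')$, the regret of $x\wedge y$ in $(t,S)$ and the regret of $x\vee y$ in $(t',S')$ are both at most $\varepsilon$.*

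*(iii) $\delta=0$ if and only if $f$ is quasisupermodular in $x$ and has the single crossing property in $(x;t)$.*

PROOF: (i) A plan $(x,y)$ can be replaced by $(x\wedge y,y)$ or by $(x,x\vee y)$, so $\Lambda_2\le\Delta$. Conversely, suppose that $a,b>0$ in (1), so that $x\not\le y$. Let $S=\{x\wedge y,x\}$ and $S'=\{y,x\vee y\}$. The sequence $(t,S),(t',S'),\dots,(t',S')$ is increasing, and $(x,y,\dots,y)$ is an optimal plan. A monotone plan must change its first or second entry, at a loss of at least $\min\{a,b\}$.

(ii) For optimal $x$ and $y$, the two regrets are $a$ and $b$. They are nonnegative, hence at most $\delta$. Conversely, if $a,b\ge0$ in (1), then $x$ and $y$ are optimal on the sets $S$ and $S'$ defined in (i), and the regrets there are $a$ and $b$.

(iii) The equality $\delta=0$ means that $a\ge0$ implies $b\le0$ and that $a>0$ implies $b<0$. Equivalently,

$$f(x,t)\ge(>)\,f(x\wedge y,t)\quad\Longrightarrow\quad f(x\vee y,t')\ge(>)\,f(y,t').$$

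The case $t=t'$ defines quasisupermodularity, and the case $y\le x$ defines single crossing. Applying these two cases in succession gives the general one. *Q.E.D.*

Parts (ii) and (iii), with $\varepsilon=0$, are the Monotonicity Theorem.

The case $\Delta=0$ also has precedents. For a single objective it is, up to sign, the quasi-submodularity of Murota and Shioura (2003); see Fujishige and Mizutani (2026). It makes the sets of maximizers weakly ascending in the sense of Veinott, and monotone selections from such sets are studied in Milgrom and Shannon (1994, Appendix) and Kukushkin (2009). Kukushkin also obtains monotone selections of approximate maximizers when choices and parameters form chains, under an exact single crossing condition on an interval order.

Our concern is the case $\Delta>0$ with many problems. We use only the following consequence of the definitions. In an increasing family, if $p<q$, $x\in S_p$, and $y\in S_q$, then

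$$f_p(x)-f_p(x\wedge y)\le\Delta\qquad\text{or}\qquad f_q(y)-f_q(x\vee y)\le\Delta.\tag{2}$$

One of the two problems can thus give way cheaply. We cannot choose which one, and the cost to the other may be arbitrarily large. Nevertheless, two monotone plans of any length can be joined at a bounded cost.

**LEMMA:** *Let $(x_1,\dots,x_m,y_1,\dots,y_n)$ be a plan for an increasing sequence of $m+n$ problems, with $x_1\le\dots\le x_m$ and $y_1\le\dots\le y_n$. Then it can be replaced by a monotone plan at cost at most $4\Delta$.*

PROOF: Define

$$A(i,j)=f_i(x_i)-f_i(x_i\wedge y_j),\qquad B(i,j)=f_{m+j}(y_j)-f_{m+j}(x_i\vee y_j).$$

By (2), for $1\le i\le m$ and $1\le j\le n$,

$$\min\{A(i,j),B(i,j)\}\le\Delta.\tag{3}$$

We adopt the conventions $x_i\wedge y_{n+1}=x_i$ and $x_0\vee y_j=y_j$, so that $A(i,n+1)=B(0,j)=0$.

*Step 1: Lowering the first $m$ choices.* Put $i_1=m$ and $c_0=1$. Given $i_k\ge1$, let

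$$c_k=\min\{j:\ c_{k-1}\le j\le n+1,\ A(i_k,j)\le\Delta\},$$

$$i_{k+1}=\max\{i:\ 1\le i<i_k,\ A(i,c_k)>3\Delta\}.$$

When the second set is empty, put $i_{k+1}=0$ and $K=k$, and stop. The $i_k$ decrease and the $c_k$ do not decrease. Define

$$U_k=\bigvee_{l=k}^{K}(x_{i_l}\wedge y_{c_l}),\qquad x_i'=(x_i\wedge y_{c_k})\vee U_{k+1}\quad\text{for } i_{k+1}<i\le i_k,$$

omitting $U_{k+1}$ when $k=K$. Within each block of indices, $x_i'$ is nondecreasing, and $x'_{i_k}=U_k$. Hence $x_1'\le\dots\le x_m'=U_1$.

We prove by downward induction on $k$ that, for $i_{k+1}<i\le i_k$,

$$x_i'\in S_i\qquad\text{and}\qquad f_i(x_i)-f_i(x_i')\le A(i,c_k)+\Delta.\tag{4}$$

The strong set order gives $x_i\wedge y_{c_k}\in S_i$, which settles the case $k=K$. Let $k<K$ and write $p=i_{k+1}$. By the induction hypothesis, $U_{k+1}=x'_p$ belongs to $S_p$, and

$$f_p(x_p)-f_p(U_{k+1})\le A(p,c_{k+1})+\Delta\le2\Delta.$$

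Moreover,

$$x_p\wedge y_{c_k}\le x_p\wedge y_{c_{k+1}}\le U_{k+1}\le x_p\le x_i,$$

and therefore $U_{k+1}\wedge(x_i\wedge y_{c_k})=x_p\wedge y_{c_k}$. Since $A(p,c_k)>3\Delta$, it follows that

$$f_p(U_{k+1})-f_p\big(U_{k+1}\wedge(x_i\wedge y_{c_k})\big)>3\Delta-2\Delta=\Delta.$$

Now apply (2) to $U_{k+1}\in S_p$ and $x_i\wedge y_{c_k}\in S_i$. Their join $x_i'$ belongs to $S_i$, and $f_i(x_i\wedge y_{c_k})-f_i(x_i')\le\Delta$. This proves (4).

By construction, $A(i,c_k)\le3\Delta$ for $i_{k+1}<i\le i_k$. So each of the first $m$ problems loses at most $4\Delta$.

*Step 2: Raising the last $n$ choices.* Reversing both the order of $X$ and the order of the problems preserves (2) and the strong set ordering of the constraints. We may therefore apply the dual of Step 1 to the original plan. Explicitly, put $j_1=1$ and $r_0=m$, and let

$$r_h=\max\{i:\ 0\le i\le r_{h-1},\ B(i,j_h)\le\Delta\},$$

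$$j_{h+1}=\min\{j:\ j_h<j\le n,\ B(r_h,j)>3\Delta\},$$

stopping when the second set is empty. We obtain feasible choices $y_1'\le\dots\le y_n'$, each losing at most $4\Delta$, with

$$y_1'=\bigwedge_h(x_{r_h}\vee y_{j_h}).$$

*Step 3: The two parts fit together.* It remains to show that $x_m'\le y_1'$. For $1\le j\le n$, let

$$\varphi(j)=\max\{i_k:c_k>j\},$$

with $\varphi(j)=0$ if the set is empty. The function $\varphi$ is nonincreasing. If $\varphi(j)=i_k$, then $c_{k-1}\le j<c_k$, so $A(i_k,j)>\Delta$ by the definition of $c_k$. By (3) and the convention $B(0,j)=0$, we conclude that

$$B(\varphi(j),j)\le\Delta\qquad\text{for every }j.\tag{5}$$

We claim that $\varphi(j_h)\le r_h$ for every $h$, and argue by induction. First, $\varphi(j_h)\le r_{h-1}$. For $h=1$ this holds because $r_0=m$, and for $h>1$ because $\varphi(j_h)\le\varphi(j_{h-1})\le r_{h-1}$. By (5), then, $\varphi(j_h)$ belongs to the set whose maximum is $r_h$. This proves the claim.

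Take any $k$ and $h$. Either $c_k\le j_h$, or else $i_k\le\varphi(j_h)\le r_h$. In both cases,

$$x_{i_k}\wedge y_{c_k}\le x_{r_h}\vee y_{j_h}.$$

Taking the join over $k$ and the meet over $h$ gives $x_m'\le y_1'$. *Q.E.D.*

The main result follows.

**THEOREM 2** (Approximate Monotonicity Theorem): *Let $X$ be a lattice, $T$ a partially ordered set, and $f:X\times T\to\mathbb R$. Every plan for an increasing sequence of $N$ problems can be replaced by a monotone plan at cost at most $4\Delta\lceil\log_2N\rceil$. Consequently, for every $N\ge2$,*

$$\Delta\ \le\ \Lambda_N\ \le\ 4\Delta\lceil\log_2N\rceil.$$

PROOF: There is nothing to prove for $N=1$. For $N\ge2$, divide the sequence into consecutive parts of lengths $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. By induction, the plan can be made monotone on each part at cost at most $4\Delta(\lceil\log_2N\rceil-1)$. The Lemma joins the parts at a further cost of at most $4\Delta$. The lower bound is Theorem 1(i). *Q.E.D.*

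In particular, if each problem has a maximizer, some monotone plan has regret at most $4\Delta\lceil\log_2N\rceil$ in every problem.

The proof compares only distinct problems. When $t_1<\dots<t_N$, the supremum defining $\Delta$ may therefore be restricted to $t<t'$. As in the binary comparisons of Amir and Rietzke (2025), quasisupermodularity of the individual objectives is then not assumed.

Whether a defect vanishes is an ordinal matter, but its size depends on the payoff scale. The theorem applies in any scale. Applied to the logarithm of a positive payoff, for example, it bounds proportional losses.

## 3. PARTIALLY ORDERED FAMILIES OF PROBLEMS

When several parameters vary independently, the problems no longer form a sequence. We give two bounds for this case. The first uses the strong defect and is independent of the size of the choice set. The second uses the weak defect and is independent of the number of problems.

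Call a family *regular* if each $f_p$ attains its maximum on $S_p$ and on every nonempty set obtained from $S_p$ by adding finitely many constraints of the form $x\ge l$ or $x\le u$. This holds if $X$ is finite. It also holds if each $S_p$ is a compact subset of $\mathbb R^n$ and each $f_p$ is upper semicontinuous.

List the elements of a finite index set $P$ in any order. Let $H(p)$ be the set of $h\ne p$, comparable with $p$, such that $h$ is listed first among the elements of the order interval with endpoints $h$ and $p$. These sets are analogues of the hierarchical hub labels of Abraham, Delling, Goldberg, and Werneck (2012). The next proof adapts the familiar bisection method for computing monotone maximizers (see Aggarwal et al. (1987)). Related dyadic constructions are used to repair nonmonotone data by Saks and Seshadhri (2010).

**THEOREM 3:** *A finite, regular, increasing family of problems on a lattice has a monotone plan whose regret at each $p$ is at most $\delta|H(p)|$.*

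PROOF: Choose the points $x_h$ in the listed order. At each stage, let $R_p$ be the set of $x\in S_p$ such that $x\ge x_h$ for every $h\le p$ already treated, and $x\le x_h$ for every $h\ge p$ already treated. If $p<q$, every lower bound imposed on $p$ is imposed on $q$, and every upper bound imposed on $q$ is imposed on $p$. Hence $R_p\le_sR_q$ at every stage.

Suppose that all these sets are nonempty when $h$ is reached, and let $x_h$ maximize $f_h$ on $R_h$. If $p>h$ and $y$ maximizes $f_p$ on $R_p$, then $x_h\vee y\in R_p$, and $f_p(x_h\vee y)\ge f_p(y)-\delta$ by Theorem 1(ii). The new constraint therefore leaves $R_p$ nonempty and reduces the maximum of $f_p$ by at most $\delta$.

If in addition $h\notin H(p)$, some $g$ with $h<g\le p$ has already been treated. Then $x_h\le x_g$, and the new constraint on $p$ is redundant. The case $p<h$ is dual. Thus the maximum for $p$ falls at most $|H(p)|$ times, and the final plan is monotone by construction. *Q.E.D.*

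**COROLLARY 1:** *A regular increasing family on a lattice, indexed by $\prod_{k=1}^d\{1,\dots,N_k\}$, has a monotone plan with regret everywhere at most*

$$\delta\left[\prod_{k=1}^d\big(1+\lfloor\log_2N_k\rfloor\big)-1\right].$$

*For a regular increasing sequence of $N$ problems, the bound is $\delta\lfloor\log_2N\rfloor$.*

PROOF: Give a middle element of $\{1,\dots,N\}$ depth $0$, give a middle element of each remaining part depth $1$, and continue in this way. No depth exceeds $\lfloor\log_2N\rfloor$. Between any two elements of equal depth lies one of smaller depth. Hence, for fixed $p$, at most one $h$ of each depth has minimal depth in the interval with endpoints $h$ and $p$.

List the grid points by increasing sum of the depths of their coordinates. If $h\in H(p)\cup\{p\}$, each $h_k$ has minimal depth between $h_k$ and $p_k$. Otherwise, changing that coordinate would produce an earlier point in the interval between $h$ and $p$. There are therefore at most $1+\lfloor\log_2N_k\rfloor$ possibilities for $h_k$. Now apply Theorem 3. *Q.E.D.*

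**THEOREM 4:** *Let $X=C_1\times\dots\times C_n$ be a product of finite chains. Every increasing family of problems, finite or infinite, has a monotone plan with regret everywhere at most $\Delta\sum_{k=1}^n\lceil\log_2|C_k|\rceil$.*

PROOF: Starting from $R_p=S_p$, we shrink the constraint sets while keeping them nonempty and ordered by $\le_s$. Given a coordinate $k$ and a threshold $c\in C_k$, let $F=\{x:x_k\ge c\}$ and $I=X\setminus F$. Say that $p$ *needs* $F$ if

$$\max_{R_p\cap I}f_p<\max_{R_p}f_p-\Delta,$$

where a maximum over the empty set is $-\infty$. Define needing $I$ symmetrically.

No problem needs both. Nor can $p$ need $F$ while some $q>p$ needs $I$. If that happened, their maximizers would satisfy $x\in F$ and $y\in I$, so that $x\wedge y\in I$ and $x\vee y\in F$, and both inequalities in (2) would fail.

Intersect $R_q$ with $F$ if some $p\le q$ needs $F$, and with $I$ otherwise. No problem loses a side that it needs, so each set stays nonempty and its maximum falls by at most $\Delta$. The ordering is preserved because $I\le_sI$, $I\le_sF$, and $F\le_sF$.

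For each coordinate $k$, use first a threshold that halves $C_k$, then thresholds that halve the resulting pieces, and so on for $\lceil\log_2|C_k|\rceil$ rounds. At the start of a round, the $k$th coordinates of the points of $R_p$ all lie in one piece. Thus at most one threshold in that round changes $R_p$. At the end every $R_p$ is a singleton, and these singletons form the required plan. *Q.E.D.*

## 4. SHARPNESS OF THE BOUNDS

The examples in this section have linear objectives and no constraints. In each, $X$ is the lattice of subsets of a finite set, there is one problem $(t,X)$ for each $t\in T$, and

$$f(x,t)=\sum_{v\in x}\beta_v(t).$$

For choices $x$ at $s$ and $y$ at $t\ge s$, write $D=x\setminus y$. Then (1) becomes

$$a=\sum_{v\in D}\beta_v(s),\qquad b=-\sum_{v\in D}\beta_v(t).$$

The regret of a choice is the sum of $|\beta_v(t)|$ over the elements that it wrongly includes or omits.

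The first example places conflicts at every dyadic scale, so that any two problems conflict at only one scale. This device is familiar from lower bounds for testing whether a list is sorted (Ergün et al. (2000)).

**THEOREM 5:** *Let $k\ge1$ and $T=\{1,\dots,2^k\}$.*

*(i) There is a linear objective with $\Delta=1$ for which every monotone plan has regret at least $k$ at some $t$.*

*(ii) For every $\gamma>0$, there is a linear objective with $\delta\le1$ for which every monotone plan has regret at least $k-\gamma$ at some $t$.*

PROOF: Let $v$ range over the $2^k-1$ intervals of length at least two obtained by repeatedly halving $T$, including $T$ itself. An interval of length $2^{k-d}$ has depth $d$. Fix $0\le\eta<2^{-k}$ and put $\alpha_d=1-2^d\eta$. For $v$ of depth $d$, define

$$\beta_v(t)=\begin{cases}-4&\text{if }t\text{ precedes }v,\\ \alpha_d&\text{if }t\text{ is in the lower half of }v,\\ -\alpha_d&\text{if }t\text{ is in the upper half of }v,\\ 4&\text{if }t\text{ follows }v.\end{cases}$$

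A monotone plan either omits $v$ throughout the lower half of $v$ or includes it throughout the upper half. So $v$ contributes $\alpha_d$ to the regret everywhere on one of its halves. Start with $v=T$, pass to that half, and repeat. After $k$ steps we reach a $t$ whose regret is at least

$$\sum_{d=0}^{k-1}\alpha_d=k-(2^k-1)\eta.$$

It remains to bound the defects. If $s=t$, then $a+b=0$, and the pair contributes nothing positive to either defect. Let $s<t$, and let $u$ be the smallest of the intervals that contains both, with depth $d$. Then $\beta_u(s)=\alpha_d$ and $\beta_u(t)=-\alpha_d$. Every other $v$ is of one of three kinds:

1. $v$ strictly contains $u$, and $\beta_v(s)=\beta_v(t)=\pm\alpha_e$. There is one such $v$ for each depth $e<d$.
2. $\beta_v(s)=\beta_v(t)=\pm4$.
3. $\beta_v(t)-\beta_v(s)\ge3$.

It follows that

$$a+b\le2,\tag{6}$$

so $\Delta\le1$. When $\eta=0$, taking $D=\{u\}$ gives $a=b=1$. This proves (i).

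Now let $\eta>0$ and suppose that $a,b\ge0$. Then $D$ contains no element of the third kind, since that would make $a+b$ negative. If $u\notin D$, then $a=b=0$. If $u\in D$, then $a=\alpha_d+\sigma$ and $b=\alpha_d-\sigma$, where $\sigma$ is a sum of coefficients of the first two kinds.

The number $\sigma$ lies within $\sum_{e<d}2^e\eta=(2^d-1)\eta$ of an integer. Since $|\sigma|\le\alpha_d=1-2^d\eta$, that integer is zero. Hence $\max\{a,b\}\le\alpha_d+(2^d-1)\eta<1$. Taking $\eta$ small proves (ii). *Q.E.D.*

For general $N\ge2$, take $k=\lfloor\log_2N\rfloor$ and repeat the last problem. Part (i) shows that the order $\Delta\log N$ in Theorem 2 is optimal. Part (ii) shows that the factor $\lfloor\log_2N\rfloor$ in Corollary 1 cannot be reduced for any $N$.

Part (i) also shows the limits of approximating the objective. If $g$ satisfies the Milgrom–Shannon conditions on the same domain, it has a monotone optimal plan, and that plan has regret at most $2\sup|f-g|$ under $f$. Thus $\sup|f-g|\ge k/2$, although $f$ has weak defect one.

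With two parameters, the weak defect no longer gives a logarithmic bound.

**THEOREM 6:** *Let $n\ge2$, $X=\{0,1\}^n$, and $T=\{1,\dots,n\}^2$. There is a linear objective with $\Delta=1$ for which every monotone plan has regret at least $n$ at some $t$.*

PROOF: The points $\tau_v=(v,n+1-v)$, for $v=1,\dots,n$, are pairwise incomparable. Set $\beta_v(\tau_v)=n$, set $\beta_v(t)=-1$ for $t>\tau_v$, and set $\beta_v(t)=-n$ otherwise.

We can have $a>0$ only if $s=\tau_v$ and $D=\{v\}$ for some $v$. In that case $a=n$ and $b\le1$, with equality when $t>s$. So $\Delta=1$.

If a monotone plan omits some $v$ at $\tau_v$, its regret there is at least $n$. Otherwise it includes every $v$ at $(n,n)$, where its regret is $n$. *Q.E.D.*

Thus Theorem 4 is exactly sharp on $\{0,1\}^n$, and $\delta$ cannot be replaced by any constant multiple of $\Delta$ in the grid bound of Corollary 1.

## 5. APPLICATIONS

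### Irreversible Choices

Return to the firm of the Introduction. At each date $t=1,\dots,N$ it rents a subset $x$ of a finite set of technologies and earns $g(x)-\sum_{v\in x}w_v(t)$, where $g$ is supermodular. Let

$$\kappa=\max_{s\le t}\sum_v\max\{w_v(t)-w_v(s),0\}$$

be the largest total of price increases between two dates. When $\kappa=0$, the theorem of Topkis (1978) gives an optimal plan that never abandons a technology.

In general, supermodularity gives $a+b\le\kappa$, so $\delta\le\kappa$. By Corollary 1, some plan never abandons a technology and forgoes at most $\kappa\lfloor\log_2N\rfloor$ at each date, however many technologies there are. The example in Theorem 5(i) has this form with $\kappa=2$: take $g(x)=4|x|$ and $w_v=4-\beta_v$. The bound is therefore sharp to within a factor of two.

### Continuous Parameters

Lipschitz continuity can take the place of a bound on the number of problems.

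**COROLLARY 2:** *Let $T=[0,1]$, and let $S$ be a sublattice of $X$ on which each $f(\cdot,t)$ attains its maximum. Suppose that $|f(x,t)-f(x,t')|\le V|t-t'|$ for all $x\in S$ and $t,t'\in T$, and that $0<\Delta\le V$. Then some nondecreasing function from $T$ to $S$ has regret everywhere at most*

$$\Delta\big(1+4\lceil\log_2(V/\Delta)\rceil\big).$$

*The order $\Delta\log(V/\Delta)$ cannot be improved as $V/\Delta\to\infty$.*

PROOF: Let $k=\lceil\log_2(V/\Delta)\rceil$ and partition $T$ into $2^k$ intervals of equal length. Apply Theorem 2 to maximizers at the midpoints, and use each resulting choice throughout its interval. Moving away from a midpoint adds at most $2V2^{-k-1}\le\Delta$ to the regret.

For the last assertion, extend the objective of Theorem 5(i) to $t\in[1,2^k]$ by linear interpolation, that is, by $\int_0^1f(x,\lfloor t+\theta\rfloor)\,d\theta$. Averaging preserves (6), so the weak defect is still one. After the parameter is rescaled to $[0,1]$, the Lipschitz condition holds with $V=8\cdot4^k$. Every monotone plan still has regret at least $k$ somewhere. *Q.E.D.*

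### Equilibrium

The usual iteration argument for supermodular games (Topkis (1979)) requires a reply function that is monotone on its whole domain. Theorems 2 and 4 supply one when complementarity is only approximate.

Consider a game with finitely many players. Player $i$ has a finite lattice of strategies $X_i$ and payoff $f_i(x_i,z_i(x_{-i},t))$, where $t\in T$ and $z_i$ is a nondecreasing function into a partially ordered set $Z_i$. One may always take $z_i$ to be the identity. Let $\Delta_i$ be the weak defect of $f_i$ on $X_i\times Z_i$.

**COROLLARY 3:** *Suppose that, for each player $i$, one of the following holds:*

*(a) $Z_i$ is a chain of $N_i$ elements, and $\varepsilon_i=4\Delta_i\lceil\log_2N_i\rceil$;*

*(b) $X_i$ is a product of finite chains $C_{ik}$, and $\varepsilon_i=\Delta_i\sum_k\lceil\log_2|C_{ik}|\rceil$.*

*Then there are pure strategy profiles $x(t)$, nondecreasing in $t$, at which no player $i$ can gain more than $\varepsilon_i$ by deviating.*

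PROOF: Theorem 2 or Theorem 4 gives a nondecreasing function $r_i:Z_i\to X_i$ with regret at most $\varepsilon_i$. The map $G(x,t)=(r_i(z_i(x_{-i},t)))_i$ is nondecreasing in both arguments. Iterating $G(\cdot,t)$ from the least profile reaches a fixed point $x(t)$ within $\prod_i|X_i|$ steps. Every iterate is nondecreasing in $t$, and hence so is $x(t)$. *Q.E.D.*

Case (a) covers games in which each payoff depends on rivals and the parameter through one increasing scalar aggregate. There the bound does not depend on how many decisions a player makes.

## 6. CONCLUDING REMARKS

Our bounds concern payoffs. They say that monotone behavior is nearly optimal, and they do not say that exact maximizers lie close to a monotone plan. A conclusion of that kind would require an assumption relating payoff losses to distance.

Several questions remain open. The best constant multiplying $\Delta\log_2N$ for large $N$ lies between one and four, and we have not determined it. For grids of dimension $d\ge2$, we do not know whether the product of $d$ logarithms in Corollary 1 is necessary. Finally, the Lemma uses least upper bounds and greatest lower bounds, and we have not extended Theorem 2 beyond lattices. The Appendix treats only the strong defect.

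## APPENDIX: Pseudo Lattices

Following Che, Kim, and Kojima (2026), call a partially ordered set $X$ a *pseudo lattice* if every two points have at least one maximal common lower bound and at least one minimal common upper bound. An *exchange* of $(x,y)$ is a pair $(z,w)$ consisting of one bound of each kind. Define $\delta$ as in Section 2, with

$$a=f(x,t)-f(z,t),\qquad b=f(y,t')-f(w,t'),$$

and with the supremum taken over all exchanges as well.

Given sets $S$ and $S'$, an exchange is *feasible* if $z\in S$ and $w\in S'$. Write $S\le_{wpss}S'$ if every pair in $S\times S'$ has a feasible exchange, and $S\le_{pss}S'$ if all exchanges of all such pairs are feasible.

**THEOREM A1:** *Let $X$ be a pseudo lattice, $T$ a partially ordered set, and $f:X\times T\to\mathbb R$.*

*(i) For $\varepsilon\ge0$, we have $\delta\le\varepsilon$ if and only if, whenever $t\le t'$ and $S\le_{wpss}S'$, every pair of maximizers for $(t,S)$ and $(t',S')$ has a feasible exchange with both regrets at most $\varepsilon$.*

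*(ii) Suppose also that every common upper bound of two points lies above a minimal one, and every common lower bound lies below a maximal one. Then every regular sequence of $N$ problems with $t_i\le t_j$ and $S_i\le_{pss}S_j$ for $i<j$ has a monotone plan with regret everywhere at most $\delta\lfloor\log_2N\rfloor$.*

PROOF: (i) A feasible exchange of maximizers has $a,b\ge0$, so both regrets are at most $\delta$.

Conversely, let $(z,w)$ be an exchange of $(x,y)$ with $a,b\ge0$. If $x\le y$, then $(z,w)=(x,y)$ and $a=b=0$. Otherwise, let $S=\{z,x\}$ and $S'=\{y,w\}$. Each of the three pairs in $S\times S'$ other than $(x,y)$ is ordered and is its own exchange, so $S\le_{wpss}S'$. The points $x$ and $y$ are maximizers, and $(z,w)$ is their only feasible exchange. Hence $a,b\le\varepsilon$.

(ii) Suppose that a block of consecutive problems has been confined to a common interval $[l,u]$, with all constraint sets nonempty. Either bound may be absent, and initially both are. Assign to a middle problem $h$ a maximizer $x$ on $S_h\cap[l,u]$.

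Let $j>h$ be in the block, and let $y$ maximize $f_j$ on $S_j\cap[l,u]$. By assumption, $(x,y)$ has an exchange $(z,w)$ with $z\ge l$ and $w\le u$. It is feasible in the confined problems, so $a,b\ge0$ and therefore $b\le\delta$. Since $w\in[x,u]$, confining problem $j$ to $[x,u]$ leaves it feasible and reduces its maximum by at most $\delta$. Dually, each earlier problem in the block can be confined to $[l,x]$ at a loss of at most $\delta$.

Repeat on the two remaining blocks. The resulting plan is monotone, and no problem is confined more than $\lfloor\log_2N\rfloor$ times. *Q.E.D.*

The argument of Theorem 1(iii) shows that $\delta=0$ is equivalent to single crossing together with the pseudo quasi-supermodularity of Che, Kim, and Kojima. Their Theorem 3 is thus the case $\varepsilon=0$ of part (i). The factor in part (ii) is best possible by Theorem 5(ii).
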